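\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\E}{\mathbb{E}}
\allowdisplaybreaks[3]

\begin{document}

\title{An Impossibility Result for High Dimensional Supervised Learning under Every Log-Concave Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider supervised classification between two translates of a known noise density on $\mathbb{R}^d$, given $n$ labeled samples, with the Bayes error held at a value $\varepsilon$. For Gaussian noise, Rohban, Ishwar, Orten, Karl, and Saligrama showed that the minimax error probability tends to $1/2$ when $n/d\to0$. We prove that for \emph{each} log-concave noise density, and for all $n$, $d$, and $\varepsilon$, the minimax error probability is at least $1/2-7\log(1/\varepsilon)\sqrt{n/d}$. No symmetry, smoothness, or independence of coordinates is assumed, and the Fisher information may be infinite. For $\varepsilon\le1/4$, Gaussian noise attains the bound up to the numerical constant. We prove a bound of the same order for noise whose coordinates are iid with an arbitrary density. When that density is even, we obtain the optimal asymptotic bound as $\varepsilon\to0$. Some assumption on the noise is necessary: for a mixture of two spherical Gaussians, one training sample can beat guessing by a fixed amount in arbitrarily high dimension.
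\end{abstract}

\section{Introduction}

Classifiers for images, spectra, and genetic measurements are often trained on far fewer labeled examples than there are features. Most of what is known about the limits of such training assumes Gaussian noise. Measurement noise, however, may be bounded, skewed, or dependent across features. Gaussian noise has the least Fisher information among all noises with a given covariance, and a density with sharp edges can be located much faster than a smooth one. One may therefore hope that a learner who knows the exact shape of a non-Gaussian noise can escape the Gaussian limits.

The purpose of this paper is to show that, for two large families of noise, no such escape is possible. Our starting point is the theorem of Rohban et al.~\cite{Rohban}. They considered the model $X=Yh+Z$ with white Gaussian noise $Z$, and let $h$ range over the sphere on which the Bayes error has a prescribed value. They proved that the worst-case error probability of every learning rule is asymptotically at least $1/2$ when $n/d\to0$. Their proof computes the Bayes rule for a uniform prior by rotational symmetry, and they pointed out that the method might not extend to non-Gaussian settings. We keep their constant-difficulty formulation and change the noise.

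We prove three results. 1) Impossibility for log-concave noise: at Bayes error $\varepsilon$, no rule improves on guessing by more than $7\log(1/\varepsilon)\sqrt{n/d}$ in the worst case, whatever the log-concave noise density. 2) Impossibility for iid coordinates: a bound of the same order holds with no condition on the marginal density. Among even marginals, the Gaussian is asymptotically the most favorable to the learner as $\varepsilon\to0$. 3) Sharpness: the order of these bounds cannot be improved, and they fail for general noise.

\section{Related Results on Gaussian and Non-Gaussian Noise}

Lower bounds from VC theory \cite{EHKV} allow an adversary to choose the data distribution, so they say nothing about a given noise density. For Gaussian noise the problem is now well understood. If $Z\sim\mathcal N(0,\mathbf I)$, $h$ is uniform on the sphere of radius $s$, and $n/d\to\tau$, then the optimal error probability tends to $Q(s^2\sqrt{\tau}/\sqrt{1+s^2\tau})$, where $Q$ is the standard normal tail function. See Lelarge and Miolane \cite{LM}, and Dobriban and Wager \cite{DW} for related formulas. Ndaoud \cite{Ndaoud} and Minsker, Ndaoud, and Shen \cite{MNS} obtained minimax error exponents. The upper bounds of \cite{MNS} extend to sub-Gaussian noise, but the lower bound is proved for Gaussian noise.

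The closest non-Gaussian lower bound known to us is due to Ingster, Pouet, and Tsybakov \cite[Theorem~3.2]{IPT}. It concerns sparse shifts and iid noise coordinates, and it requires a finite $\chi^2$ divergence between translates of the marginal density. This excludes, for example, uniform and one-sided exponential marginals when shifts of both signs are allowed. Our Theorem~\ref{thm:iid} also exploits independence of the coordinates, but needs no regularity. We know of no earlier result that covers every log-concave density, as Theorem~\ref{thm:main} does.

Several ingredients of the proof of Theorem~\ref{thm:main} have precedents. Gupta, Lee, and Price \cite{GLP} use the Fisher information of a Gaussian-smoothed density to prove upper bounds for location estimation. The idea of renormalizing Gaussian increments continuously in time appears in Eldan's stochastic localization \cite{Eldan}; our flow is deterministic and normalizes by the Fisher information. The heat-flow interpolation is a standard route to concentration \cite{BGL}. Pr\'ekopa's theorem is applied in a temperature parameter in the spirit of \cite{FMW}. The final change of measure is the decoupling argument of Russo and Zou \cite{RZ} and Xu and Raginsky \cite{XR}.

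\section{Problem Formulation}

\noindent{\bf Binary classification with additive noise:}
Let $f$ be a probability density on $\mathbb R^d$. The label $Y$ is uniform on $\{-1,+1\}$ and the observed signal is
\[
X=Yh+Z,
\]
where $Z\sim f$ is independent of $Y$ and $h\in\mathbb R^d$ is unknown. Define the \emph{overlap}
\[
\omega(w):=\int\min\{f(x),f(x-w)\}\,dx .
\]
Then $1-\omega(w)$ is the total variation distance between the laws of $Z$ and $Z+w$. The function $\omega$ is even and continuous, equals $1$ at the origin, and vanishes at infinity. The Bayes error at $h$ is $\omega(2h)/2$. We call $f$ \emph{log-concave} if $f=e^{-V}$ for a convex function $V:\mathbb R^d\to\mathbb R\cup\{+\infty\}$.

\medskip
\noindent{\bf Constant difficulty parameter sets:}
For $0<\varepsilon<1/2$, put
\[
\Theta_f(\varepsilon):=\{h:\omega(2h)=2\varepsilon\},\qquad L:=\log(1/\varepsilon),
\]
with natural logarithms throughout. If $f=\mathcal N(0,\beta^2\mathbf I)$ and $\varepsilon=Q(1/\beta)$, then $\Theta_f(\varepsilon)$ is the unit sphere. This is the model $\Theta_{\text{Sphere}}$ of \cite{Rohban}.

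\medskip
\noindent{\bf Supervised rules and error probabilities:}
The training set $\mathcal T_n=\{(X_i,Y_i)\}_{i=1}^n$, $n\ge1$, and the test pair $(X_0,Y_0)$ consist of iid copies of $(X,Y)$. A rule is a measurable function $\widehat y(X_0,\mathcal T_n)\in\{-1,+1\}$, which may depend on $f$, $\varepsilon$, and the parameter set. The minimax error probability over $\Theta\subseteq\mathbb R^d$ is
\[
P_e(n,f,\Theta):=\inf_{\widehat y}\ \sup_{h\in\Theta}\ {\Pr}_h\big(\widehat y(X_0,\mathcal T_n)\ne Y_0\big).
\]
We abbreviate $P_e(n,f,\Theta_f(\varepsilon))$ to $P_e(n,f,\varepsilon)$. A constant rule shows that $P_e\le1/2$.

\medskip
\noindent{\bf Goal:}
We seek lower bounds on $P_e(n,f,\varepsilon)$ that hold for each individual $f$ in a large family and depend only on $n$, $d$, and $\varepsilon$.

\section{Main Results}

\begin{theorem}\label{thm:main}
For all $n,d\ge1$, all $\varepsilon\in(0,1/2)$, and every log-concave density $f$ on $\mathbb R^d$,
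\[
P_e(n,f,\varepsilon)\ \ge\ \frac12-7L\sqrt{\frac nd}.
\]
\end{theorem}

\begin{theorem}\label{thm:iid}
Let $f(x)=\prod_{j=1}^d g(x_j)$, where $d\ge2$ and $g$ is any density on $\mathbb R$. Put $m=d$ if $g$ is even, and $m=\lfloor d/2\rfloor$ otherwise. Then
\[
P_e(n,f,\varepsilon)\ \ge\ \frac12-L\sqrt{\frac nm}.
\]
Moreover, along any sequence of $(n,d,g,\varepsilon)$ with $d\to\infty$ and $L\sqrt{n/m}\to c\in[0,\infty)$,
\[
\liminf P_e(n,f,\varepsilon)\ \ge\ Q(2c).
\]
\end{theorem}

\begin{theorem}\label{thm:sharp}
(i) There is an absolute constant $c_0>0$ such that, for $f=\mathcal N(0,\mathbf I)$ and $\varepsilon\le1/4$,
\[
P_e(n,f,\varepsilon)\le\frac12-c_0\min\Big\{1,L\sqrt{\frac nd}\Big\}.
\]
For the same $f$, if $\varepsilon\to0$ and $L\sqrt{n/d}\to c\in[0,\infty)$, then $P_e(n,f,\varepsilon)\to Q(2c)$.

(ii) For every log-concave $f$,
\[
P_e(n,f,\varepsilon)\le\varepsilon+\frac dn+\sqrt{\frac d{2n}\log\Big(1+\frac{Ln}d\Big)}.
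\]

(iii) Fix $\varepsilon\in(0,1/2)$. For all large $d$ there is a mixture $f_d$ of two centered spherical Gaussian densities such that $\Theta_{f_d}(\varepsilon)$ is the unit sphere and
\[
\limsup_{d\to\infty}P_e(1,f_d,\varepsilon)\le2\varepsilon(1-\varepsilon)<\frac12 .
\]
\end{theorem}

\begin{corollary}\label{cor:limit}
Let each $f_d$ be log-concave or have iid coordinates, and let $n$ and $\varepsilon$ depend on $d$. If $nL^2/d\to0$, then $P_e(n,f_d,\Theta)\to1/2$ for every sequence of sets $\Theta\supseteq\Theta_{f_d}(\varepsilon)$.
\end{corollary}

\begin{corollary}\label{cor:subset}
For every log-concave $f$ and $\varepsilon\in(0,1/2)$, there is a probability measure $\pi$ on $\Theta_f(\varepsilon)$ such that, for all $n$ and all Borel sets $\mathcal H\subseteq\Theta_f(\varepsilon)$ with $\pi(\mathcal H)>0$,
\[
P_e(n,f,\mathcal H)\ge\frac12-7L\sqrt{\frac nd}-\sqrt{\frac{2L}d\log\frac1{\pi(\mathcal H)}}.
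\]
If $f$ is rotation invariant, then $\Theta_f(\varepsilon)$ is a sphere and $\pi$ can be taken to be uniform on it.
\end{corollary}

Section~\ref{sec:proofs} contains the proofs.

\section{Discussion}

The main theorem of \cite{Rohban} is the case of Corollary~\ref{cor:limit} in which $f_d$ is Gaussian and $\varepsilon$ is fixed. A lower bound for the \emph{worst} log-concave noise would follow at once from that case. Theorem~\ref{thm:main} applies also to the \emph{best} one. The learner may design the log-concave density, separately for each $n$ and $d$, and will still need order $d/L^2$ samples to beat guessing by a fixed amount. At fixed $\varepsilon$, Theorems~\ref{thm:main} and \ref{thm:sharp}(ii) show that the error tends to $1/2$ if $n/d\to0$ and to $\varepsilon$ if $n/d\to\infty$, uniformly over all log-concave densities.

Two examples indicate the range of the results.
\begin{itemize}
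\item Bounded noise: let $f$ be uniform on a convex body. The Kullback--Leibler divergence between any two distinct translates is then infinite. The parameter set depends on the body. It is a sphere for a ball, and it is $\{h:\prod_j(1-2|h_j|)_+=2\varepsilon\}$ for the unit cube. A general body has no symmetry from which a hard prior could be read off. Theorem~\ref{thm:main} covers all bodies with one constant.
\item Irregular iid noise: Theorem~\ref{thm:iid} allows heavy-tailed, multimodal, and unbounded marginal densities. Together with Theorem~\ref{thm:sharp}(i), it gives
\[
\inf_{g\text{ even}}P_e(n,g^{\otimes d},\varepsilon)\to Q(2c)
\qquad\text{as }\varepsilon\to0,\ L\sqrt{n/d}\to c,
\]
and the Gaussian density attains this limit. The Gaussian computation in Theorem~\ref{thm:sharp}(i) is of a familiar kind \cite{Rohban,LM} and is included to certify sharpness.
\end{itemize}

Theorem~\ref{thm:sharp}(iii) shows that having $d$ unknown parameters does not by itself cause impossibility. The noise there is smooth, unimodal, and rotation invariant, and the parameter set is the same sphere as in \cite{Rohban}.

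Corollary~\ref{cor:subset} measures how much prior knowledge is required. Corollary~2 of \cite{Rohban} treats Gaussian noise and subsets of the sphere whose measure stays bounded away from zero. For every rotation-invariant log-concave noise and fixed $\varepsilon$, we find that even subsets of measure $e^{-o(d)}$ cannot be learned from $o(d)$ samples. This exponent cannot be improved. The cap $\{h_1\ge1/2\}$ of the unit sphere has measure at least $e^{-Cd}$ for a constant $C$, and under $\mathcal N(0,\beta^2\mathbf I)$ noise the sign of the first coordinate has error at most $Q(1/(2\beta))$ on that cap.

\section{Proofs}\label{sec:proofs}

We write $\gamma_\Sigma$ for the law $\mathcal N(0,\Sigma)$, which may be degenerate. A random variable $U$ is \emph{$v$-sub-Gaussian} if $\E e^{\lambda(U-\E U)}\le e^{\lambda^2v/2}$ for all real $\lambda$. This implies $\var U\le v$. We use the following classical results.

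\begin{enumerate}
\item[(F1)] (Pr\'ekopa \cite{Prekopa}.) If $\Phi(x,y)$ is log-concave, then so is $y\mapsto\int\Phi(x,y)\,dx$.
\item[(F2)] (Ehrhard \cite{Ehrhard}.) For convex sets $C_0,C_1$ with standard Gaussian measure in $(0,1)$, and for $0\le t\le1$,
\[
Q^{-1}\big(\gamma_{\mathbf I}((1-t)C_0+tC_1)\big)\le(1-t)Q^{-1}(\gamma_{\mathbf I}(C_0))+tQ^{-1}(\gamma_{\mathbf I}(C_1)).
\]
\item[(F3)] (Lata{\l}a and Oleszkiewicz \cite{LO}.) If $C$ is closed, convex, and symmetric, and $\gamma_\Sigma(C)=1-2Q(a)$, then $\gamma_\Sigma(tC)\ge1-2Q(ta)$ for $t\ge1$. In particular, $\gamma_\Sigma(C)=1/2$ implies $\gamma_\Sigma(3C)\ge0.95$.
\item[(F4)] (Sampford \cite{Sampford}.) The normal hazard rate $-Q'/Q$ is convex on $\mathbb R$ and has a positive derivative.
\item[(F5)] (De Bruijn's identity and Fisher information inequalities; see \cite{PV,Rioul}.) Let $U$ be a bounded random vector and let $\Sigma\succ0$. Let $p$ be the density of the sum of $U$ and an independent $\mathcal N(0,\Sigma)$ vector, and let $J=\int\nabla p\,\nabla p^\top/p$. The differential entropy of $p$ is continuously differentiable in $\Sigma$ with gradient $J/2$, and $(\cov U+\Sigma)^{-1}\preceq J\preceq\Sigma^{-1}$.
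\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}

As in \cite{Rohban}, we bound the worst case from below by an average over a random parameter. The main task is to build a prior from $f$. We construct a Gaussian prior with two properties. One sample carries only $O(L)$ information about $h$, and the performance of each fixed classifier is $O(L/d)$-sub-Gaussian as a function of $h$. A change of measure then limits the gain from $n$ samples to $O(\sqrt{nL\cdot L/d})$. To make the Bayes error exactly $\varepsilon$, we condition the prior on a thin shell and project the shell onto $\Theta_f(\varepsilon)$.

Put $\Lambda:=\log(1/(2\varepsilon))$, so that $0<\Lambda<L$. Note that $L>\log2$.

\begin{lemma}\label{lem:norm}
There is a norm $\|\cdot\|_*$ on $\mathbb R^d$ such that
\[
\omega(2h)\ge e^{-\|h\|_*}\ \text{ if }\|h\|_*\le\Lambda,\qquad
\omega(2h)\le e^{-\|h\|_*}\ \text{ if }\|h\|_*\ge\Lambda .
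\]
Consequently $\Theta_f(\varepsilon)=\{h:\|h\|_*=\Lambda\}$, and $1-\omega(w)\le\|w\|_*/2$ for all $w$.
\end{lemma}

\begin{proof}
The function $\min\{f(x),f(x-w)\}$ is log-concave in $(x,w)$, so $\omega$ is log-concave by (F1). Hence
\[
\mathcal B:=\{h:\omega(2h)\ge2\varepsilon\}
\]
is compact, convex, and symmetric, with the origin in its interior. Define $\|\cdot\|_*$ by $\mathcal B=\{h:\|h\|_*\le\Lambda\}$. Along each ray from the origin, $-\log\omega(2h)$ is convex. It agrees with $\|h\|_*$ at the origin and, by continuity of $\omega$, on $\partial\mathcal B$. This gives the two inequalities and the description of $\Theta_f(\varepsilon)$. Finally, for a large integer $k$, the triangle inequality for total variation gives
\[
1-\omega(w)\le k\big(1-\omega(w/k)\big)\le k\|w/(2k)\|_*=\|w\|_*/2. \qedhere
\]
\end{proof}

We next attach an auxiliary variable to the noise. After changing $f=e^{-V}$ on a null set, we may assume that $V$ is lower semicontinuous. A log-concave density decays exponentially, so the sets $\{V\le s\}$ are compact and $\cov Z$ is finite. Let $S$ be the sum of $V(Z)$ and an independent standard exponential variable. With respect to the measure $d\mu:=e^{-s}\,dx\,ds$ on $\mathbb R^{d+1}$, the pair $(Z+h,S)$ has density $\mathbf 1\{V(x-h)\le s\}$. In particular, given $S=s$, the vector $Z$ is uniform on $\{V\le s\}$. Integration over $s$ gives
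\begin{equation}\label{eq:overlap}
\int\mathbf 1\{V(x-h)\le s\}\mathbf 1\{V(x-h')\le s\}\,d\mu=\omega(h-h'),
\qquad \Pr\big(V(Z+w)\le S\big)=\omega(w).
\end{equation}

Let $H\sim\gamma_\Sigma$ be independent of $(Z,S)$. The $\mu$-density of $(Z+H,S)$ is
\[
u_\Sigma(x,s):=\Pr\big(V(x-H)\le s\big).
\]
Put $W:=-\log u_\Sigma\in[0,\infty]$, and define
\[
D_\Sigma(h):=\E W(Z+h,S),\qquad I(\Sigma):=\E D_\Sigma(H)=-\int u_\Sigma\log u_\Sigma\,d\mu .
\]
Thus $D_\Sigma(h)$ is the Kullback--Leibler divergence of the law of $(Z+h,S)$ from that of $(Z+H,S)$. Also, $I(\Sigma)$ is the average over $S$ of the nonnegative difference between the differential entropies of $Z+H$ and of $Z$, given $S$. The following lemma bounds this information by an overlap.

\begin{lemma}\label{lem:info}
For $\Sigma\ne0$, the function $D_\Sigma$ is convex and
\[
I(\Sigma)\le-2\log\E\omega(\sqrt2H).
\]
In particular, $\gamma_\Sigma(\mathcal B)=1/2$ implies $I(\Sigma)\le2L$.
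\end{lemma}

\begin{proof}
Let $\psi:=-\log Q$ and $\zeta:=\psi'$. We first check that $\sqrt\psi$ is convex, which is equivalent to $2\psi-\zeta^2/\zeta'\ge0$. Since $\zeta'(r)=\zeta(r)(\zeta(r)-r)$, this expression tends to $0$ as $r\to-\infty$. Its derivative is $\zeta^2\zeta''/(\zeta')^2$, which is nonnegative by (F4).

Write $u=u_\Sigma$. Then $u(x,s)$ is the standard Gaussian measure of the convex set
\[
C(x,s):=\{z:V(x-\Sigma^{1/2}z)\le s\},
\]
and $u<1$ because $\Sigma\ne0$. By convexity of $V$, the set $C$ at a convex combination of two points contains the same combination of the two sets. By (F2), the set $\{u>0\}$ is convex and $Q^{-1}(u)$ is convex on it. Since $\sqrt\psi$ is increasing and convex, $\sqrt W=\sqrt{\psi(Q^{-1}(u))}$ is convex. Therefore $W$ and $D_\Sigma$ are convex.

The function $y^2/\tau$ is jointly convex for $y\ge0$, $\tau>0$, and is nondecreasing in $y$. Hence $s+W(x,s)/\tau$ is jointly convex in $(x,s,\tau)$. By (F1),
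\[
M(\tau):=\int u^{1/\tau}\,d\mu
\]
is log-concave on $(0,1]$. We have $M(1)=1$. If $H'$ is an independent copy of $H$, then \eqref{eq:overlap} gives $M(1/2)=\E\omega(H-H')=\E\omega(\sqrt2H)>0$. For $1/2\le\tau<1$, it follows that
\[
M(\tau)\ge M(1/2)^{2(1-\tau)}\ge1+2(1-\tau)\log M(1/2).
\]
Equivalently,
\[
\int\frac{u-u^{1/\tau}}{1-\tau}\,d\mu\le-2\log M(1/2).
\]
The integrand is nonnegative and tends to $-u\log u$ as $\tau\uparrow1$. Fatou's lemma gives the stated bound.

If $H\in\mathcal B$, then $H/\sqrt2\in\mathcal B$ and so $\omega(\sqrt2H)\ge2\varepsilon$. Thus $\gamma_\Sigma(\mathcal B)=1/2$ implies $M(1/2)\ge\varepsilon$.
\end{proof}

We now choose the covariance of the prior. For a measurable function $\varphi:\mathbb R^{d+1}\to[-1,1]$, let
\[
F_\varphi(h):=\E\varphi(Z+h,S).
\]
By \eqref{eq:overlap}, the total variation distance between the laws of $(Z+h,S)$ and $(Z+h',S)$ is $1-\omega(h-h')$. Lemma~\ref{lem:norm} therefore gives
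\begin{equation}\label{eq:lip}
|F_\varphi(h)-F_\varphi(h')|\le\|h-h'\|_* .
\end{equation}

\begin{lemma}\label{lem:flow}
There is a matrix $\Sigma\succeq0$ with $\gamma_\Sigma(\mathcal B)=1/2$ and the following property. If $H\sim\gamma_\Sigma$, then $F_\varphi(rH)$ is $(4r^2L/d)$-sub-Gaussian for every $\varphi$ as above and every $r\ge1$.
\end{lemma}

\begin{proof}
For $\Sigma\succ0$, define
\[
J(\Sigma):=\int_{\{u_\Sigma>0\}}\frac{\nabla_xu_\Sigma\,\nabla_xu_\Sigma^\top}{u_\Sigma}\,d\mu .
\]
This is the Fisher information matrix of the conditional law of $Z+H$ given $S$, averaged over $S$. Apply (F5) conditionally on $S$. Dominated convergence shows that $J$ is continuous. Jensen's inequality for the matrix inverse, with $\E\cov(Z\mid S)\preceq\cov Z$, gives
\begin{equation}\label{eq:J}
\Sigma\preceq J(\Sigma)^{-1}\preceq\Sigma+\cov Z .
\end{equation}

Fix $\eta>0$ so small that $\gamma_{\eta\mathbf I}(\mathcal B)>1/2$, and consider the flow
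\begin{equation}\label{eq:flow}
\dot\Sigma_t=J(\Sigma_t)^{-1},\qquad\Sigma_0=\eta\mathbf I .
\end{equation}
Peano's theorem gives a local solution. By \eqref{eq:J}, $\Sigma_t\succeq\eta e^t\mathbf I$, and $\tr\Sigma_t$ grows at most exponentially. The solution therefore extends to all $t\ge0$. Since $\mathcal B$ is bounded, $\gamma_{\Sigma_t}(\mathcal B)\to0$, so there is a time $T$ with $\gamma_{\Sigma_T}(\mathcal B)=1/2$. By (F5) and Tonelli's theorem,
\[
I(\Sigma_T)=I(\Sigma_0)+\frac12\int_0^T\tr\big(J(\Sigma_t)\dot\Sigma_t\big)\,dt\ge\frac{dT}2 .
\]
Lemma~\ref{lem:info} now yields
\begin{equation}\label{eq:time}
T\le4L/d .
\end{equation}

Fix $\varphi$ and $r$, and let $F_t:=F_\varphi*\gamma_{r^2\Sigma_t}$. Let $\varphi_t$ be the convolution of $\varphi$ with $\gamma_{(r^2-1)\Sigma_t}$ in the variable $x$. Then $|\varphi_t|\le1$ and
\[
F_t(h)=\int\varphi_t(x,s)\,u_{\Sigma_t}(x-h,s)\,d\mu .
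\]
For every $v\in\mathbb R^d$, the Cauchy--Schwarz inequality gives
\[
|v^\top\nabla F_t(h)|\le\int|v^\top\nabla_xu_{\Sigma_t}|\,d\mu\le\sqrt{v^\top J(\Sigma_t)v}.
\]
Taking $v=J(\Sigma_t)^{-1}\nabla F_t(h)$ and using \eqref{eq:flow}, we obtain
\begin{equation}\label{eq:grad}
\nabla F_t(h)^\top\dot\Sigma_t\nabla F_t(h)\le1\qquad\text{for all }h.
\end{equation}

For $\lambda\in\mathbb R$ and $0\le t\le T$, put $\nu_t:=\gamma_{r^2(\Sigma_T-\Sigma_t)}$ and $\Psi(t):=\int e^{\lambda F_t}\,d\nu_t$. Because $\Sigma_t\succeq\eta\mathbf I$, each spatial derivative of $F_t$ is bounded uniformly on $[0,T]$. Thus $\Psi$ is continuous on $[0,T]$, and for $t<T$ we may differentiate under the integral. The heat equations for $F_t$ and $\nu_t$ give
\begin{align*}
\Psi'(t)&=\frac{r^2}2\int\Big[\lambda e^{\lambda F_t}\tr(\dot\Sigma_t\nabla^2F_t)-\tr\big(\dot\Sigma_t\nabla^2e^{\lambda F_t}\big)\Big]\,d\nu_t\\
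&=-\frac{\lambda^2r^2}2\int e^{\lambda F_t}\,\nabla F_t^\top\dot\Sigma_t\nabla F_t\,d\nu_t
\ \ge\ -\frac{\lambda^2r^2}2\Psi(t),
\end{align*}
where the last step uses \eqref{eq:grad}. Hence $\Psi(0)\le e^{\lambda^2r^2T/2}\Psi(T)$. By \eqref{eq:time},
\begin{equation}\label{eq:mgf}
\int e^{\lambda F_0}\,d\gamma_{r^2(\Sigma_T-\eta\mathbf I)}
\le\exp\Big(\lambda\int F_\varphi\,d\gamma_{r^2\Sigma_T}+\frac{2\lambda^2r^2L}d\Big).
\end{equation}

It remains to let $\eta\to0$. The matrices $\Sigma_T$ stay bounded, because each $\gamma_{\Sigma_T}$ gives mass $1/2$ to the bounded set $\mathcal B$. Choose a sequence of values of $\eta$ along which $\Sigma_T\to\Sigma$. This choice does not involve $\varphi$, $r$, or $\lambda$. Each ray from the origin meets $\partial\mathcal B$ in exactly one point, so $\partial\mathcal B$ is a null set for every centered Gaussian measure. Hence $\gamma_\Sigma(\mathcal B)=1/2$. By \eqref{eq:lip}, $F_0\to F_\varphi$ uniformly. Since $F_\varphi$ is bounded and continuous, we can pass to the limit in \eqref{eq:mgf}, which proves the lemma.
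\end{proof}

From now on, $\Sigma$ is the matrix of Lemma~\ref{lem:flow} and $\gamma:=\gamma_\Sigma$. Put $\delta:=L/\sqrt d$ and
\[
\mathcal A:=\{h:D_\Sigma(h)+D_\Sigma(-h)\le16L\},\qquad
\mathcal E:=\{h\in\mathcal A:\Lambda<\|h\|_*\le\Lambda+\delta\}.
\]
By Lemma~\ref{lem:info}, the symmetric set $\mathcal A$ is convex, and Markov's inequality gives $\gamma(\mathcal A)\ge3/4$.

\begin{lemma}\label{lem:shell}
$\gamma(\mathcal E)\ge e^{-9L}$.
\end{lemma}

\begin{proof}
Let $H\sim\gamma$, $t:=13\sqrt{L/d}$, and $b:=2Lt/\varepsilon$. We claim that
\begin{equation}\label{eq:tail}
p:=\Pr(\|H\|_*>\Lambda+b)\le0.05 .
\end{equation}
If $t>\varepsilon$, then $b>2\Lambda$ and the claim follows from (F3).

Suppose that $t\le\varepsilon$. For $\varphi(x,s)=2\cdot\mathbf 1\{V(x)\le s\}-1$, equation \eqref{eq:overlap} gives $F_\varphi=2\omega-1$. Lemma~\ref{lem:flow} with $r=2$ shows that $U:=\omega(2H)$ has variance at most $4L/d$. We have $U\ge2\varepsilon$ with probability $1/2$. Since $b\ge t/\varepsilon$, Lemma~\ref{lem:norm} shows that, on the event in \eqref{eq:tail},
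\[
U\le2\varepsilon e^{-t/\varepsilon}\le2\varepsilon-t .
\]
For an independent copy $U'$ of $U$, it follows that $\var U=\frac12\E(U-U')^2\ge pt^2/2$. Therefore $p\le8/169$, and \eqref{eq:tail} holds.

The function $G(y):=\gamma(\mathcal A\cap\{\|h\|_*\le\Lambda+y\})$ is log-concave for $y\ge0$, by (F1) applied after writing $h=\Sigma^{1/2}z$. Moreover,
\[
G(0)\ge\tfrac12-\tfrac14=\tfrac14,\qquad G(b)-G(0)\ge0.95-\tfrac12-\tfrac14=0.2 .
\]
Let $\theta:=\delta/b=\varepsilon/(26\sqrt L)$, which is less than $1$. Then
\begin{align*}
\gamma(\mathcal E)=G(\delta)-G(0)
&\stackrel{(i)}{\ge}G(0)\Big[\Big(1+\frac{0.2}{G(0)}\Big)^{\theta}-1\Big]
\ge\theta\,G(0)\log\Big(1+\frac{0.2}{G(0)}\Big)\\
&\stackrel{(ii)}{\ge}\frac\theta4\log1.8\ge\frac\theta7=\frac{e^{-L}}{182\sqrt L}
\stackrel{(iii)}{\ge}e^{-9L}.
\end{align*}
Here $(i)$ is log-concavity, $(ii)$ holds because $x\log(1+0.2/x)$ is increasing, and $(iii)$ holds because $e^{8L}\ge182\sqrt L$ for $L\ge\log2$.
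\end{proof}

We can now finish the proof of the theorem. For $h\in\mathcal E$, let $h^\circ:=\Lambda h/\|h\|_*$. Since $\mathcal A$ is convex and symmetric,
\begin{equation}\label{eq:proj}
h^\circ\in\mathcal A\cap\Theta_f(\varepsilon),\qquad\|h-h^\circ\|_*\le\delta .
\end{equation}
Let $\mathcal E'\subseteq\mathcal E$ be a Borel set with $q:=\gamma(\mathcal E')/\gamma(\mathcal E)>0$. The theorem needs only $\mathcal E'=\mathcal E$, and the general case is for Corollary~\ref{cor:subset}. Define two laws for a pair $(H,\mathcal T_n)$.
\begin{itemize}
\item Under $\mathsf P$, the vector $H$ has law $\gamma$ conditioned on $\mathcal E'$, and $\mathcal T_n$ is drawn from the model with parameter $H^\circ$.
\item Under $\mathsf R$, the variables $H\sim\gamma$, $X_i\sim f*\gamma$, and the uniform labels $Y_i$ are all independent.
\end{itemize}
By data processing, the divergence of the law of $Z+h$ from $f*\gamma$ is at most $D_\Sigma(h)$. The chain rule, Lemma~\ref{lem:shell}, and \eqref{eq:proj} therefore give
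\begin{equation}\label{eq:kl}
\KL(\mathsf P\|\mathsf R)\le\log\frac1{\gamma(\mathcal E')}+\frac n2\E_{\mathsf P}\big[D_\Sigma(H^\circ)+D_\Sigma(-H^\circ)\big]
\le17nL+\log\frac1q .
\end{equation}

Fix a rule $\widehat y$. For each value of $\mathcal T_n$, put $\varphi(x,s):=\widehat y(x,\mathcal T_n)$ and
\[
a(h,\mathcal T_n):=\tfrac14\big(F_\varphi(h)-F_\varphi(-h)\big).
\]
Given $\mathcal T_n$, the error probability of the rule at parameter $h$ is $1/2-a(h,\mathcal T_n)$. Under $\mathsf R$ and given $\mathcal T_n$, the variables $F_\varphi(H)$ and $F_\varphi(-H)$ have the same law, which is $(4L/d)$-sub-Gaussian. The Cauchy--Schwarz inequality gives
\[
\E_{\mathsf R}e^{\lambda a(H,\mathcal T_n)}\le e^{\lambda^2L/(2d)} .
\]
The Gibbs variational inequality states that $\lambda\E_{\mathsf P}a\le\KL(\mathsf P\|\mathsf R)+\log\E_{\mathsf R}e^{\lambda a}$. Optimizing over $\lambda>0$ yields
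\[
\E_{\mathsf P}a(H,\mathcal T_n)\le\sqrt{\frac{2L}d\KL(\mathsf P\|\mathsf R)} .
\]
By \eqref{eq:lip} and \eqref{eq:proj}, replacing $H$ by $H^\circ$ changes $a$ by at most $\delta/2$. Using \eqref{eq:kl} and $\sqrt{34}+1/2<7$, we conclude that
\begin{equation}\label{eq:final}
\E_{\mathsf P}\Big[\frac12-a(H^\circ,\mathcal T_n)\Big]\ge\frac12-7L\sqrt{\frac nd}-\sqrt{\frac{2L}d\log\frac1q}.
\end{equation}
The left side is the error probability of $\widehat y$ averaged over a prior on $\Theta_f(\varepsilon)$. Taking $\mathcal E'=\mathcal E$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:iid}}

We split the coordinates into $m$ blocks and put an independent random sign on each block. Let $a>0$.
\begin{itemize}
\item If $g$ is even, a block is one coordinate. Put $v:=a$, $p_\pm(x):=g(x\mp a)$, and $\iota(x):=-x$.
\item Otherwise a block is a pair of coordinates. Put $v:=(a,-a)$, $p_\pm(x,x'):=g(x\mp a)g(x'\pm a)$, and $\iota(x,x'):=(x',x)$. A leftover coordinate gets shift zero and can be ignored.
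\end{itemize}
In both cases $\iota$ is a measure-preserving involution that exchanges $p_+$ and $p_-$.

For $\xi\in\{-1,+1\}^m$, let $h_\xi$ have blocks $\xi_jv$. Applying $\iota$ to the blocks with $\xi_j=-1$ shows that the Bayes error at $h_\xi$ does not depend on $\xi$. By continuity we can choose $a$ to make it equal to $\varepsilon$. Let $\rho:=\int\sqrt{p_+p_-}$. A minimum is at most a geometric mean, so $2\varepsilon\le\rho^m$. Hence
\begin{equation}\label{eq:rho}
1-\rho\le L/m,\qquad1-\rho^n\le nL/m .
\end{equation}

Let $\xi$ be uniform. Apply $\iota$ to every block of each training sample with label $-1$. This loses no information, and the training labels are then independent of everything else. Given $Y_0=y$, the $m$ blocks of the transformed array $(X_0,\dots,X_n)$ are iid with density
\[
r_y=\tfrac12\big(p_y\otimes p_+^{\otimes n}+p_{-y}\otimes p_-^{\otimes n}\big).
\]
Consequently
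\begin{equation}\label{eq:test}
P_e(n,f,\varepsilon)\ge\frac12\int\min\{r_+^{\otimes m},r_-^{\otimes m}\}.
\end{equation}

Write $p_\pm=\bar p\,(1\pm b)$ and $p_\pm^{\otimes n}=\bar p_n(1\pm b')$, where $\bar p$ and $\bar p_n$ are densities and $|b|,|b'|\le1$. Then $r_\pm=(\bar p\otimes\bar p_n)(1\pm bb')$. Under $\bar p\otimes\bar p_n$, the variables $z:=\sqrt{1-b^2}$ and $z':=\sqrt{1-b'^2}$ are independent, with means $\rho$ and $\rho^n$. Since $\sqrt{1-b^2b'^2}\ge\max\{z,z'\}$,
\[
1-\sqrt{1-b^2b'^2}=\frac{(1-z^2)(1-z'^2)}{1+\sqrt{1-b^2b'^2}}\le2(1-z)(1-z').
\]
Taking expectations and using \eqref{eq:rho}, we find that $A:=\int\sqrt{r_+r_-}$ satisfies
\[
1-A\le\kappa:=2nL^2/m^2 .
\]
The total variation distance between $r_+^{\otimes m}$ and $r_-^{\otimes m}$ is at most $\sqrt{1-A^{2m}}\le\sqrt{2m\kappa}=2L\sqrt{n/m}$. With \eqref{eq:test}, this proves the first assertion.

For the second, let $\ell:=\frac12\log(r_+/r_-)$ on $\{r_+r_->0\}$, and put
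\[
\chi(t):=\int\sqrt{r_+r_-}\,e^{it\ell}.
\]
Applying $\iota$ to the test block exchanges $r_+$ and $r_-$. Hence $\chi$ is real, and $|\chi|\le1$. Since $\int\sqrt{r_+r_-}\cosh\ell\le1$, we have $\frac12\int\sqrt{r_+r_-}\,\ell^2\le1-A$. The inequality $\cos x\ge1-x^2/2$ then gives
\[
\chi(t)\ge1-(1+t^2)\kappa .
\]
Let $C$ be a standard Cauchy variable, so that $e^{-|x|}=\E e^{iCx}$. For positive numbers $\alpha$ and $\alpha'$, we have $\min\{\alpha,\alpha'\}=\sqrt{\alpha\alpha'}\,e^{-|\log(\alpha/\alpha')|/2}$. By Fubini's theorem, the right side of \eqref{eq:test} therefore equals $\frac12\E[\chi(C)^m]$. Now $m\to\infty$, $m\kappa\to2c^2$, and $\chi^m\ge-1$. Fatou's lemma gives
\[
\liminf P_e(n,f,\varepsilon)\ge\frac12\E e^{-2c^2(1+C^2)}
=\frac1\pi\int_0^{\pi/2}e^{-2c^2/\sin^2\vartheta}\,d\vartheta=Q(2c).
\]
The last equality is Craig's formula \cite{Craig}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

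(i) The parameter set is the sphere of radius $s:=Q^{-1}(\varepsilon)$. At each of its points, the rule $\sign(X_0^\top\sum_{i=1}^nY_iX_i)$ has error probability
\[
\E Q\Big(\frac{sU}{\sqrt{U^2+K}}\Big),
\]
where $U\sim\mathcal N(s\sqrt n,1)$ and $K\sim\chi^2_{d-1}$ are independent. Conditioning on $|U|$ and $K$ shows that the improvement over $1/2$ equals
\[
\E\Big[\Big(\frac12-Q\Big(\frac{s|U|}{\sqrt{U^2+K}}\Big)\Big)\tanh\big(s\sqrt n\,|U|\big)\Big].
\]
The integrand is nonnegative. The event $\{U\ge s\sqrt n,\ K\le2d\}$ has probability at least $1/4$. On this event the hyperbolic tangent is at least $\tanh(s^2)$, and the argument of $Q$ is at least
\[
\frac{s^2\sqrt n}{\sqrt{s^2n+2d}}\ge\frac12\min\Big\{s,\,s^2\sqrt{\frac nd}\Big\}.
\]
For $\varepsilon\le1/4$, both $s$ and $s^2/L$ are bounded below by positive absolute constants. This proves the first assertion.

If $\varepsilon\to0$ and $L\sqrt{n/d}\to c$, then $s^2/L\to2$, $d\to\infty$, and $s^2n/d\to0$. Thus $U/(s\sqrt n)\to1$ and $(U^2+K)/d\to1$ in probability, and the error probability of the rule tends to $Q(2c)$. Theorem~\ref{thm:iid} gives the matching lower bound.

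(ii) Take a maximal $(2d/n)$-separated subset of $\Theta_f(\varepsilon)$ in the norm of Lemma~\ref{lem:norm}. By comparison of volumes, its size $N$ is at most $(1+Ln/d)^d$. Among the Bayes rules for these $N$ parameters, select one with the smallest training error. The true parameter is within $2d/n$ of some point of the subset. By Lemma~\ref{lem:norm}, the Bayes rule for that point has error probability at most $\varepsilon+d/n$. The selected rule exceeds this, in expectation, by at most the expected maximum over the $N$ rules of true error minus training error. Each of these differences is centered and $1/(4n)$-sub-Gaussian by Hoeffding's lemma. Their expected maximum is therefore at most $\sqrt{\log N/(2n)}$.

(iii) Let $f_d:=(1-q)\mathcal N(0,d^{-2}\mathbf I)+q\,\mathcal N(0,d^2\mathbf I)$. This density is radially decreasing. Hence the Bayes rule is $\sign(h^\top x)$, and its error probability is
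\[
(1-q)Q(d\|h\|)+qQ(\|h\|/d),
\]
which is strictly decreasing in the Euclidean norm $\|h\|$. For large $d$ we have $Q(d)<\varepsilon<Q(1/d)$. We can then choose $q\in(0,1)$ so that the error is $\varepsilon$ at $\|h\|=1$, and $q\to2\varepsilon$ as $d\to\infty$.

The rule $\sign(Y_1X_1^\top X_0)$ has error probability
\[
\Pr\big((h+Z_0)^\top(h+Z_1)<0\big),
\]
where $Z_0$ and $Z_1$ are independent with density $f_d$. This is the same for all unit vectors $h$. If both noise vectors come from the narrow component, their norms tend to zero in probability, and the conditional error tends to zero. If one comes from the wide component, conditioning on the other shows that the error lies between $Q(1/d)$ and $Q(-1/d)$. The total error thus tends to $\frac12\big(1-(1-2\varepsilon)^2\big)=2\varepsilon(1-\varepsilon)$. \qed

\subsection{Proof of Corollary~\ref{cor:limit}}

Enlarging the parameter set cannot decrease the minimax error, so $P_e(n,f_d,\varepsilon)\le P_e(n,f_d,\Theta)\le1/2$. The left side tends to $1/2$ by Theorems~\ref{thm:main} and \ref{thm:iid}. \qed

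\subsection{Proof of Corollary~\ref{cor:subset}}

Let $\pi$ be the law of $H^\circ$ when $H$ has law $\gamma$ conditioned on $\mathcal E$. It does not depend on $n$. Apply \eqref{eq:final} with $\mathcal E'=\{h\in\mathcal E:h^\circ\in\mathcal H\}$. Then $q=\pi(\mathcal H)$ and the prior is concentrated on $\mathcal H$, which proves the inequality.

If $f$ is rotation invariant, then so is $\|\cdot\|_*$, and $\Theta_f(\varepsilon)$ is a sphere. The average of $\pi(O\mathcal H)$ over a uniformly random orthogonal matrix $O$ is the uniform measure of $\mathcal H$. Choose $O$ so that $\pi(O\mathcal H)$ is at least this average. Since $P_e(n,f,O\mathcal H)=P_e(n,f,\mathcal H)$, the inequality for $O\mathcal H$ gives the last assertion. \qed

\section{Concluding Remarks}

At a fixed Bayes error, the failure of supervised learning from $o(d)$ samples holds for every log-concave noise and for every noise density with iid coordinates. Exact knowledge of such a noise cannot replace structural knowledge of the signal.

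Two finer questions are not settled here. The first is whether the bound $Q(2c)$, which we proved for even iid marginals, holds for all log-concave densities when $\varepsilon\to0$ and $L\sqrt{n/d}\to c$. The second is whether, at fixed $\varepsilon$, every positive limit of $n/d$ allows a strict improvement over guessing for every sequence of log-concave noises. Theorem~\ref{thm:sharp}(ii) gives this only when the limit is sufficiently large.

\end{document}
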